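# Prescribing the entire Fokker–Planck and Koopman spectrum from outside the computational domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic oscillators are described through the eigenvalues and eigenfunctions of their Fokker–Planck operators and Koopman generators. We determine which spectra occur. Consider non-explosive diffusions on $\mathbb R^n$, $n\ge2$, with smooth drift, additive isotropic noise and a compact transition semigroup. A set is the nonzero spectrum of such a diffusion if and only if it lies in the open left half-plane, is invariant under conjugation, and has finitely many points to the right of each vertical line. Every such set, whether infinite, finite or empty, is attained with simple eigenvalues by a drift that agrees with any given smooth drift on any given box. For finitely many non-real eigenvalues, the Koopman eigenfunctions can also be made to approximate arbitrary local solutions of the eigenvalue equation on the box. We do not control the growth of the drift outside the box. As examples, we obtain an oscillator with only three eigenvalues, for which the usual expansion of the transition density fails, and an elliptic diffusion that mixes faster than every exponential.

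## 1. Introduction

Noisy oscillations in physics and biology are often studied through the spectrum of a stochastic differential equation. Thomas and Lindner [16] call a system *robustly oscillatory* when its slowest nontrivial eigenvalues form one pair $\mu\pm i\omega$, the quality factor $|\omega/\mu|$ is large, and all other modes decay markedly faster. The corresponding Koopman eigenfunction is the $Q$-function, and its argument is the stochastic asymptotic phase [11, 16].

Kreider, Thomas and Li [9] recently computed these objects in dimensions two to four, using Monte Carlo data and the differential operator inside a box. Their method draws on three expectations that are common in the field:

1. A discrete spectrum with biorthonormal eigenfunctions yields an eigenfunction expansion of the transition density.
2. A noisy limit cycle has a family of harmonics of its leading eigenvalue.
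3. The low-lying eigenpairs are determined by the dynamics in a box that the sampled trajectories almost never leave.

Behind all three lies an inverse problem. Which spectra can a diffusion have, and how far does the drift in a box restrict them?

Colin de Verdière [4] prescribed any finite initial part of the spectrum of a Laplacian in dimension at least three. He approximated a weighted graph by a manifold and corrected the resulting errors, and we borrow this plan. Whole spectra of one-dimensional self-adjoint operators can be prescribed by the method of Gel'fand and Levitan [6]. Boyle and Handelman [3] characterized the nonzero spectra of primitive nonnegative matrices. Their theorem shows that positivity restricts the slow eigenvalues of a Markov chain very little once many fast states are allowed. For irreversible diffusions, Bony and Michel [2] constructed examples whose gap is given by non-real eigenvalues or by a Jordan block. Shiraishi [13] showed that the leading complex eigenvalue of a jump process does not bound its entropy production. Abstract rank-one perturbations can erase a whole spectrum [1], but they need not respect locality or positivity. We know of no earlier result that prescribes the entire spectrum of an irreversible diffusion.

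Here we solve this problem, for spectra as sets, in every dimension $n\ge2$. Only the obvious restrictions remain, even if the drift is fixed on an arbitrarily large box. On that box, the $Q$-function can be made close to any solution of its differential equation. Thus none of the three expectations follows from ellipticity, compactness and robust oscillation without further information about the drift far away.

The main difficulty is to *remove* eigenvalues. The diffusion in the box has infinitely many, and each piece of drift that we add brings infinitely many more. We clear them one vertical strip at a time, by sending the process on excursions of carefully chosen duration. The equation for this duration comes from stabilization theory [17]. The new point is that it can be solved by a probability density whose tail becomes lighter as the strip moves left.

In §2 we state the theorems and introduce circuits. In §3 we carry out one stage of the construction, and in §4 we pass to the limit. Examples follow in §5.

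## 2. Mathematical preliminaries

### 2.1. Setting and results

We consider
$$
d\mathbf X=\mathbf f(\mathbf X)\,dt+\sqrt2\,d\mathbf W,\qquad \mathbf f\in C^\infty(\mathbb R^n;\mathbb R^n).\tag{2.1}
$$
A dilation of space reduces any other noise intensity to this one. The Koopman generator is $\mathcal L^\dagger=\Delta+\mathbf f\cdot\nabla$, and the Fokker–Planck operator $\mathcal L$ is its formal adjoint. Put $\mathcal K_tu(x)=\mathbb E_xu(\mathbf X(t))$.

We call (2.1) *confined* if it does not explode and $\mathcal K_t$ is compact on the bounded Borel functions for every $t>0$. Its *spectrum* is the set of $\lambda$ for which $\mathcal L^\dagger Q^*_\lambda=\lambda Q^*_\lambda$ has a nonzero bounded solution. The numbers $e^{\lambda t}$ then form the nonzero spectrum of $\mathcal K_t$ and of the forward semigroup on $L^1$. There is a unique stationary density $P_0$. By interpolation, $\mathcal K_t$ is compact on $L^p(P_0)$ for $1<p<\infty$, with the same nonzero spectrum [5, §4.2].

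When all eigenvalues are algebraically simple, the forward eigenfunctions $P_\lambda$ and the $Q^*_\lambda$ can be taken biorthonormal. The expansion used in [9, 11] is
$$
\rho(y,t\,|\,x,0)=P_0(y)+\sum_{\lambda\ne0}e^{\lambda t}P_\lambda(y)Q_\lambda^*(x).\tag{2.2}
$$

Write $H_\kappa=\{\Re\lambda\ge-\kappa\}$. A set $\Lambda\subset\{\Re\lambda<0\}$ is *admissible* if it is invariant under conjugation and $\Lambda\cap H_\kappa$ is finite for every $\kappa$. The nonzero spectrum of a confined system is admissible, because $\mathcal K_t$ is a real compact Markov operator with a positive kernel. Our first result is the converse.

**Theorem 2.1.** *Let $n\ge2$, let $\Lambda$ be admissible, let $\mathbf f_0$ be a smooth vector field on $\mathbb R^n$, and let $\mathcal R$ be a compact box. There is a smooth $\mathbf f$, equal to $\mathbf f_0$ on $\mathcal R$, such that (2.1) is confined, its spectrum is exactly $\Lambda\cup\{0\}$, and every eigenvalue is algebraically simple.*

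**Theorem 2.2.** *In addition, let $\lambda_1,\dots,\lambda_r$ be distinct points of $\Lambda$ with positive imaginary parts. Let $\psi_j$ be any solution of $(\Delta+\mathbf f_0\cdot\nabla)\psi_j=\lambda_j\psi_j$ in a neighborhood of $\mathcal R$, and let $\varepsilon>0$. Then $\mathbf f$ and the normalizations of the eigenfunctions can be chosen so that*
$$\sup_{\mathcal R}|Q^*_{\lambda_j}-\psi_j|<\varepsilon,\qquad j=1,\dots,r.$$

The condition $n\ge2$ is necessary, since a confined diffusion on the line is reversible and has real spectrum.

### 2.2. Circuits

A *body* is a cube $\Omega=(-\ell,\ell)^n$ with a function $w>0$ and a vector field $b$, both smooth on $\overline\Omega$. It represents the drift $\mathbf f=(\nabla w+b)/w$, for which $w\mathcal L^\dagger u=\operatorname{div}(w\nabla u)+b\cdot\nabla u$.

A *circuit* consists of finitely many nodes with masses $m_i\ge0$, directed edges with weights $q_{ij}>0$, and at most one body. Two distinct nodes are called $\mathrm{in}$ and $\mathrm{out}$. The faces $x_1=\mp\ell$ of the body count as two massless nodes, joined through the body in both directions. Every node must be reachable from $\mathrm{in}$ and must lead to $\mathrm{out}$. A body alone is a circuit, with its left face as input and its right face as output.

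Let $\mathcal H$ consist of node values $u_i$ together with a function $u\in H^1(\Omega)$ whose trace on each of these two faces is the corresponding node value. Define the bilinear forms
$$
\begin{aligned}
\mathfrak a(u,v)&=\int_\Omega\big(w\nabla u\cdot\nabla v-(b\cdot\nabla u)v\big)+\sum q_{ij}(u_i-u_j)v_i+u_{\rm out}v_{\rm out},\\
\mathfrak m(u,v)&=\int_\Omega wuv+\sum m_iu_iv_i .
\end{aligned}\tag{2.3}
$$
Informally, the process diffuses in the body, is reflected at its lateral faces, jumps from $i$ to $j$ at rate $q_{ij}/m_i$, and leaves through the output.

We use two standard facts. Both also hold for the uniformly elliptic forms with bounded coefficients that appear in Step 5.

* *Maximum principle.* If $\mathfrak a(u,v)\le0$ for all $v\ge0$, then $u\le0$. One tests with $(u-s)_+$ and lets $s\uparrow\sup u$, as in [7, Theorem 8.1].
* *Kato's inequality.* If $(\mathfrak a+\lambda\mathfrak m)(u,v)=c\,v_{\rm out}$ for all $v$, then $(\mathfrak a+\Re\lambda\,\mathfrak m)(|u|,v)\le|c|v_{\rm out}$ for all $v\ge0$. One tests with $v\bar u/(|u|^2+s)^{1/2}$ and lets $s\downarrow0$.

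The pencil $\mathfrak a+\lambda\mathfrak m$ is Fredholm of index zero, and these facts show that it is invertible for $\Re\lambda\ge0$. Its singular points are the *eigenvalues* of the circuit. The multiplicity of $\lambda$ is the algebraic multiplicity of $1/(1-\lambda)$ for $(\mathfrak a+\mathfrak m)^{-1}\mathfrak m$. The *response* $Y(\lambda)\in\mathcal H$ and the *transfer function* $T$ are defined by
$$
(\mathfrak a+\lambda\mathfrak m)(Y(\lambda),v)=v_{\rm out},\qquad T(\lambda)=Y(\lambda)_{\rm in}.
$$
We have $T(0)=1$, and $|Y(\lambda)|\le1$ for $\Re\lambda\ge0$.

For a body alone, coercivity and the trace inequality give
$$
|(\mathfrak a+\lambda\mathfrak m)(u,\bar u)|\ge c\big(\|\nabla u\|^2+|\lambda|\|u\|^2\big)\ge c'|\lambda|^{1/2}\big(|u_{\rm in}|^2+|u_{\rm out}|^2\big)
$$
for large $\lambda$ in the sector $|\arg\lambda|\le3\pi/4$. Hence each $H_\kappa$ contains finitely many eigenvalues, and $T=O(|\lambda|^{-1/2})$ in the sector.

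A *wire* is one unit edge between massless nodes, so $T=1$. A *trap of rate $K$* is a wire with mass $1/K$ at its input, so $T=K/(\lambda+K)$. To *connect* an output to a node $j$, we replace $u_{\rm out}v_{\rm out}$ by $(u_{\rm out}-u_j)v_{\rm out}$. Two circuits can be combined in the following ways, with all new nodes massless.

* *Series.* Connect $\mathrm{out}_1$ to $\mathrm{in}_2$. Then $T=T_1T_2$.
* *Parallel.* A new input has edges of weights $p$ and $1-p$ to the two inputs, and both outputs are connected to a new output. Then $T=pT_1+(1-p)T_2$.
* *Feedback.* A new input has a unit edge to $\mathrm{in}_1$. Connect $\mathrm{out}_1$ to a new node, which has an edge of weight $\alpha$ to a new output and one of weight $1-\alpha$ to $\mathrm{in}_2$. Connect $\mathrm{out}_2$ to $\mathrm{in}_1$. Then $T=\alpha T_1/(1-(1-\alpha)T_1T_2)$.
* *Loop.* Connect $\mathrm{out}_1$ to $\mathrm{in}_2$ and $\mathrm{out}_2$ to $\mathrm{in}_1$. A loop has no output. Its *resolvent* $R=(\mathfrak a+\mathfrak m)^{-1}\mathfrak m$ preserves positivity, and $R1=1$.

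In the first two cases the equations are block triangular, so multiplicities add. The last two are rank-one perturbations of triangular systems. By the Weinstein–Aronszajn formula, or [8], one adds in addition the order at $\lambda$ of $1-(1-\alpha)T_1T_2$, with $\alpha=0$ for a loop. Poles count negatively.

Given a half-plane $H_\upsilon$, we put
$$
A(\lambda)=\prod_\mu\frac{\lambda-\mu}{\lambda+\upsilon+1},\qquad B=AT,
$$
where $\mu$ runs over the eigenvalues in $H_\upsilon$, with multiplicity. Both $B$ and $AY$ are holomorphic near $H_\upsilon$. Increasing $\upsilon$ multiplies $A$ and $B$ by a common factor with no zeros in the original half-plane.

Close the circuit into a loop with a second circuit that has transfer function $g$ and no eigenvalues in $H_\upsilon$. Then *the eigenvalues of the loop in $H_\upsilon$ are the zeros of $A-Bg$, with multiplicity.*

### 2.3. Laplace transforms

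Let $\mathcal W_\sigma$ be the Banach algebra of functions
$$
G(\lambda)=G(\infty)+\hat k(\lambda),\qquad \hat k(\lambda)=\int_0^\infty k(t)e^{-\lambda t}dt,\qquad
\|G\|_\sigma=|G(\infty)|+\int_0^\infty|k|e^{\sigma t}dt<\infty,
$$
with $G(\infty)$ and the *kernel* $k$ real. By Wiener's lemma, the spectrum of $G$ is $G(H_\sigma\cup\{\infty\})$. Zeros in the interior of $H_\sigma$ can be divided out within the algebra, by rational factors that are nonzero at infinity.

Suppose that a function is real on the real axis, is holomorphic near $H_\sigma$, and extends holomorphically as $c+O(|\lambda|^{-1/2})$ to large $\lambda$ in the sector above. Deforming the inversion contour shows that it belongs to $\mathcal W_\sigma$. This applies to the functions $A$ and $B$ used below.

## 3. Construction of the drift

Fix $\Lambda$ and put $\Lambda_\kappa=(\Lambda\cup\{0\})\cap H_\kappa$. Throughout this section, $0<\kappa<\upsilon$, and no point of $\Lambda$ has real part $-\kappa$ or $-\upsilon$.

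We start from a body that, closed into a loop with a few fast traps, has the desired spectrum in $H_\kappa$. Step 1 shows that the traps can correct small errors. Step 2 makes all eigenvalues of the body visible in its transfer function. Steps 3 and 4 attach a finite Markov chain that produces the desired spectrum in $H_\upsilon$. Step 5 replaces this chain by a drift on a larger cube.

### 3.1. Step 1: tuning

A *tuner* is a parallel combination of traps with distinct rates,
$$g(\lambda)=\sum_{i=1}^N\frac{c_iK_i}{\lambda+K_i},\qquad c_i>0,\quad \sum c_i=1.$$
Let $\mathcal S$ be a circuit, and let $g$ have $N=\#\Lambda_\kappa$ rates, all greater than $\kappa$. The pair $(\mathcal S,g)$ is *$\kappa$-tuned* if:

* (T1) the zeros of $A-Bg$ in $H_\kappa$ are the points of $\Lambda_\kappa$, and they are simple;
* (T2) $B\ne0$ on $\Lambda_\kappa$;
* (T3) $B/(A-Bg)<0$ at $\lambda=-\kappa$.

We say that $\mathcal S_\eta\to\mathcal S$ *on $H_\kappa$* if the eigenvalues in some larger half-plane converge with multiplicity, and $B_\eta\to B$ boundedly and locally uniformly on $H_\kappa$.

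**Lemma 3.1.** *If $(\mathcal S,g)$ is $\kappa$-tuned and $\mathcal S_\eta\to\mathcal S$ on $H_\kappa$, then there are tuners $g_\eta\to g$, with the same rates, such that $(\mathcal S_\eta,g_\eta)$ is $\kappa$-tuned for small $\eta$.*

*Proof.* The equations $g_\eta=A_\eta/B_\eta$ on $\Lambda_\kappa$ form a linear system for the weights, with an invertible Cauchy matrix. Its solution is real by symmetry and tends to $(c_i)$. The equation at $\lambda=0$ says that the weights sum to one.

Since $A_\eta\to1$ and $g_\eta\to0$ at infinity, uniformly in $\eta$, the zeros of $A_\eta-B_\eta g_\eta$ in $H_\kappa$ stay bounded. By Rouché's theorem there are exactly $N$ of them, which gives (T1). Conditions (T2) and (T3) are open. ∎

### 3.2. Step 2: making the eigenvalues visible

A common zero of $A$ and $B$ cannot be moved by any choice of $g$. The next lemma removes this obstruction.

**Lemma 3.2.** *Let $O$ be an open ball in a body, and let $\sigma>0$. After an arbitrarily small change of $b$, smooth and supported in $O$, every eigenvalue of the body in $H_\sigma$ is simple and is a pole of $T$. In particular, $A$ and $B$ have no common zero in $H_\sigma$.*

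*Proof.* Increase $\sigma$ so that no eigenvalue lies on the boundary line. The total multiplicity in $H_\sigma$ is then constant under uniformly small changes of $b$. Restrict to an open set of such changes on which the number of distinct eigenvalues is maximal, and then to one on which their geometric multiplicities are minimal. There the eigenvalues and the right and left eigenspaces vary smoothly.

Differentiating an eigenpair $(\lambda,u)$ in a direction $\chi\in C_c^\infty(O;\mathbb R^n)$ gives
$$
(\mathfrak a+\lambda\mathfrak m)(\dot u,y)+\dot\lambda\,\mathfrak m(u,y)=\int(\chi\cdot\nabla u)\,y\qquad(y\in\mathcal H).\tag{3.1}
$$
If $u\neq0$ solves $\mathcal L^\dagger u=\lambda u$ in $\Omega$ and $y\ne0$ solves the adjoint equation, then the right side cannot vanish for all $\chi$. Indeed, by unique continuation $y$ vanishes on no open set, so $u$ would be constant on $O$. As $\lambda\neq0$, this constant is zero, and then $u=0$.

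If $\lambda$ is multiple, there are a right eigenvector $u$ and a left eigenvector $y$ with $\mathfrak m(u,y)=0$. The left side of (3.1) then vanishes, a contradiction. So $\lambda$ is simple, and the residue of $T$ at $\lambda$ is $u_{\rm in}y_{\rm out}/\mathfrak m(u,y)$.

Suppose that $u_{\rm in}=0$ on an open set of coefficients. By the Fredholm alternative there is $y'\ne0$ with $(\mathfrak a+\lambda\mathfrak m)(v,y')=v_{\rm in}$ for all $v$. Adding a multiple of $y$, we arrange that $\mathfrak m(u,y')=0$. With $y'$ in place of $y$, the left side of (3.1) equals $\dot u_{\rm in}=0$, again a contradiction. The transposed argument shows that $y_{\rm out}$ vanishes on no open set of coefficients. ∎

### 3.3. Step 3: moving zeros with a nearly positive kernel

The following lemma is the core of the construction. Interpolation by an exponential, in the first half of the proof, comes from [17]. The second half is related to Poincaré's observation [12] that a polynomial which is positive on the positive axis has a multiple with nonnegative coefficients.

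**Lemma 3.3.** *Let $E,\tau\in\mathcal W_{\upsilon+2}$ satisfy $E(\infty)\tau(\infty)\neq0$. Assume that:*

* *$E$ has no zero on $\Re\lambda=-\kappa$, and $E(-\kappa)>0$;*
* *$\tau>0$ on $[-\upsilon-2,-\kappa]$;*
* *$E$ and $\tau$ have no common zero in $H_{\upsilon+2}\setminus H_\kappa$.*

*Let $Z$ be a finite conjugation-invariant set of non-real points in $-\upsilon<\Re\lambda<-\kappa$ at which $\tau\ne0$. For any $\delta,K>0$ there is a kernel $d$, with $\hat d\in\mathcal W_\upsilon$, such that:*

1. *$d(t)\ge-\delta e^{-Kt}$ and $\|\hat d\|_0\le\delta$;*
2. *$\hat d$ vanishes at the zeros of $E$ in $H_\kappa$;*
3. *$E+\tau\hat d$ is positive on $[-\upsilon,-\kappa]$, and its zeros in $H_\upsilon$ are those of $E$ in $H_\kappa$, with the same multiplicities, together with simple zeros at $Z$.*

*Proof.* We first move the zeros without regard to the sign of $d$.

Fix $\upsilon'\in(\upsilon+1,\upsilon+2)$ such that $E\tau$ has no zero on $\Re\lambda=-\upsilon'$. The variable $z=1/(\lambda+\upsilon+3)$ maps $H_\sigma\cup\{\infty\}$ onto the closed disc $\mathbb D_\sigma$ with diameter $[0,z_\sigma]$, where $z_\sigma=1/(\upsilon+3-\sigma)$. Define real polynomials $p_E,p_\tau,p_Z$ in $z$, each equal to $1$ at $z=0$. Their zeros are, respectively, the zeros of $E$ in $H_{\upsilon'}\setminus H_\kappa$, the zeros of $\tau$ in $H_{\upsilon'}$, and the points of $Z$. Then
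$$E=E_0p_E,\qquad\tau=\tau_0p_\tau,\qquad E_0,\ \tau_0,\ 1/\tau_0\in\mathcal W_{\upsilon'}.$$
Both $E_0$ and $p_Z$ are positive for $\lambda\in[-\upsilon',-\kappa]$. Choose $\kappa<\sigma_1<\sigma_2<\upsilon$ so that $p_Ep_Z\ne0$ on $\mathbb D_{\sigma_2}$. Near that disc, let $h_0=\log(p_E/p_Z)$ with $h_0(0)=0$.

We claim that for each small $\varepsilon>0$ there is a real polynomial $h$ such that
$$
y=\frac{p_Ze^h-p_E}{zp_\tau}\ \text{ is entire},\qquad |y|\le\varepsilon\ \text{ near }\mathbb D_{\sigma_1},\qquad h\ge-C\ \text{ on }[z_\kappa,z_{\upsilon'}].\tag{3.2}
$$
Here the neighborhood and $C$ do not depend on $\varepsilon$.

To see this, take a real polynomial $h_1$ that interpolates, with multiplicity, $h_0$ at the zeros of $zp_\tau$ in $\mathbb D_{\sigma_2}$ and a branch of $\log(p_E/p_Z)$ at its other zeros. This is possible because those other zeros are non-real and are not zeros of $p_Ep_Z$. The function $u_0=(h_0-h_1)/(zp_\tau)$ is holomorphic near $\mathbb D_{\sigma_2}$. Approximate it there by a real Taylor polynomial $u$. Fix $z_*\in(z_{\sigma_1},z_{\sigma_2})$ and put
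$$h=h_1+zp_\tau\big(u\pm(z/z_*)^N\big),$$
where the sign is that of $p_\tau$ on $[z_\kappa,z_{\upsilon'}]$. The last term is positive on this interval. As $N\to\infty$, it tends to zero near $\mathbb D_{\sigma_1}$ and to $+\infty$ uniformly on $[z_{\sigma_2},z_{\upsilon'}]$. This proves (3.2).

Set
$$\hat d_0=zyE_0/\tau_0,\qquad F=E+\tau\hat d_0=E_0p_Ze^h .$$
The holomorphic functional calculus gives $\|y\|_{\sigma_1}\le C\varepsilon$ and $y\in\mathcal W_{\upsilon'}$. Since $z$ has the kernel $e^{-(\upsilon+3)t}$, we obtain
$$
|d_0(t)|\le\min\{C\varepsilon e^{-\sigma_1t},\,C_\varepsilon e^{-\upsilon't}\},\qquad
\|F\|_{\sigma_1}\le C,\qquad F\ge c>0\ \text{ on }[-\upsilon',-\kappa].\tag{3.3}
$$

We now correct the sign without moving any zeros. Let $a$ be continuous and nondecreasing, equal to $\kappa$ on $[0,1]$ and to $\upsilon+1$ on $[2,\infty)$. For large $J$, put
$$\varphi(t)=\exp\Big(-\int_0^ta(s/J)\,ds\Big).$$
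For $G=G(\infty)+\hat k\in\mathcal W_{\upsilon'}$, write $G*\varphi$ for the kernel of $G\hat\varphi$. Then
$$\frac{(G*\varphi)(t)}{\varphi(t)}=G(\infty)+\int_0^tk(s)\frac{\varphi(t-s)}{\varphi(t)}\,ds,\qquad \frac{\varphi(t-s)}{\varphi(t)}\le e^{(\upsilon+1)s}.$$
For $t\le J$, this differs from $G(-\kappa)$ by at most $\|G\|_{\sigma_1}e^{-(\sigma_1-\kappa)t}$. For $t\ge J$, dominated convergence shows that it differs from $G(-a(t/J))$ by $o(1)$ as $J\to\infty$. This error is uniform in $t\geq J$ and on compact subsets of $\mathcal W_{\upsilon'}$.

From now on $J$ is large depending on $\varepsilon$, and the constants depend on neither. Applying these estimates to $\tau$ gives
$$\tau*\varphi=k_0+k_1,\qquad 0\le k_1\le C\varphi,$$
where $k_0$ is supported in a fixed interval $[0,t_0]$ and does not depend on $J$. Next apply them to the compact family $F_\theta=Fe^{\theta\hat k_0}$, $0\le\theta\le1$. By (3.3),
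$$F_\theta*\varphi\ge c\varphi-C\chi,$$
where $\chi$ is the indicator of a fixed interval $[0,t_1]$. For small $\beta>0$, define
$$
\hat d=\hat d_0+F\,\frac{e^{\beta\tau\hat\varphi}-1}{\tau}
=\hat d_0+\int_0^\beta F_\theta\,\hat\varphi\,e^{\theta\hat k_1}\,d\theta\in\mathcal W_\upsilon .
$$
Then $E+\tau\hat d=E_0p_Ze^{h+\beta\tau\hat\varphi}$, and $E_0$ divides $\hat d$. This gives conclusions 2 and 3.

The function $e^{\theta\hat k_1}$ is the transform of a positive measure $N_\theta$. Its power series shows that $\delta_0\le N_\theta\le\delta_0+\theta k_1*N_\theta$, where $\delta_0$ is the Dirac mass. Since $\chi*k_1\le C\varphi$, for small $\beta$ we have
$$
(c\varphi-C\chi)*N_\theta\ge(c-C'\beta)\,\varphi*N_\theta-C\chi\ge\tfrac c2\varphi-C\chi .
$$
Hence $d\ge d_0+\frac12c\beta\varphi-C\beta\chi$.

Choose $\beta$ small, then $\varepsilon\ll\beta$, and then $J$ large. For $t\le J$, the first bound on $d_0$ in (3.3) gives $|d_0|\le\frac12c\beta\varphi$. For $t\ge J$, the second bound gives the same inequality, because $\varphi\ge e^{-(\upsilon+1)t}$. Thus $d\ge-C\beta\chi\ge-\delta e^{-Kt}$. Finally, $\|\hat\varphi\|_0\le1/\kappa$ implies $\|\hat d\|_0\le C(\varepsilon+\beta)\le\delta$. ∎

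### 3.4. Step 4: clearing a strip

Besides the spectrum, we must control the time spent in the new states. The factor $1/\kappa$ in (3.4) is what will make the final semigroup compact.

**Proposition 3.4.** *Let $(\mathcal S,g)$ be $\kappa$-tuned, where $\mathcal S$ is a body alone. Assume that $A$ and $B$ have no common zero in $H_{\upsilon+2}$, and that the rates of $g$ exceed $\upsilon+3$. Let $V\ge0$ be bounded on the body and equal to $\nu>0$ at the nodes.*

*For every $\varepsilon>0$ there is a $\upsilon$-tuned pair $(\mathcal S',g')$ with the following properties. The circuit $\mathcal S'$ is built from the body, wires and traps by series and parallel combinations and one final feedback. Its response satisfies $|Y'(1)|<\varepsilon$ on the body. The rates of $g'$ exceed $1/\varepsilon$. If $V'$ equals $V$ on the body, $\nu$ at the nodes of $\mathcal S'$, and $\nu+1$ at those of $g'$, then the resolvents of the two loops satisfy*
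$$\sup R'V'\le\sup RV+5\nu/\kappa.\tag{3.4}$$

*Proof.* **Real zeros of the transfer function.** Put the body in parallel with a wire, obtaining $T_1=(1-\varepsilon_1)T+\varepsilon_1$. For all but countably many $\varepsilon_1$, the zeros of $T_1$ are simple and avoid $\Lambda\cup\{-\kappa,-\upsilon-2\}$. Split the zeros in $[-\upsilon-2,-\kappa]$ into $M_+$ and $M_-$ according to the sign of $T_1'$.

For $\mu\in M_-$ and small $\varepsilon_2>0$, the function
$$S_\mu(\lambda)=\frac{\mu+\varepsilon_2}{\mu}\,\frac{\lambda-\mu}{\lambda-\mu-\varepsilon_2}$$
is the transfer function of a wire in parallel with a trap of rate $|\mu|-\varepsilon_2>\kappa$. The trap has weight $\varepsilon_2/|\mu|$. Place these circuits in series upstream, and put $T_2=T_1\prod S_\mu$. At each point of $M_-$, the function $T_2$ has a double zero and is nonnegative nearby.

Next let $G=C+\sum_{\mu\in M_+}|\mu|/(\lambda-\mu)$, with $C>0$ so large that $G>0$ on $M_-$. Another parallel combination gives a circuit $\mathcal S_3$ with
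$$T_3=\frac{T_2+\varepsilon_3G}{1+\varepsilon_3G(0)}.$$
In fixed real neighborhoods, $T_3>0$ near $M_-$, and $(\lambda-\mu)T_3>0$ near $\mu\in M_+$. Elsewhere on $[-\upsilon-2,-\kappa]$, the function $T_2$ is bounded away from zero. So $T_3$ has no zero on this interval if $\varepsilon_3$ is small.

Each new eigenvalue is a simple pole of $T_3$, and no old pole has been cancelled. Thus $A_3$ and $B_3$ have no common zero in $H_{\upsilon+2}$. Also $B_3\ne0$ on $\Lambda_\upsilon$, on $[-\upsilon-2,-\kappa]$, and at infinity.

Each of the three circuits converges on $H_\kappa$ to its predecessor. By Lemma 3.1, a small change in the weights of $g$ makes $(\mathcal S_3,g)$ $\kappa$-tuned. We now write $A,B$ for $A_3,B_3$.

**Non-real eigenvalues.** Put $\kappa'=\kappa/2$ and
$$E=\pm(A-Bg)\frac{\lambda+\kappa'}{\lambda},\qquad\tau=\mp B,$$
with the sign chosen so that $E(-\kappa)>0$. By (T3), $\tau>0$ at $-\kappa$, and hence on $[-\upsilon-2,-\kappa]$. Apply Lemma 3.3, with $Z$ the non-real points of $\Lambda_\upsilon\setminus\Lambda_\kappa$. Then $\hat d(-\kappa')=0$, so
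$$g_1=g+\frac{\lambda\hat d}{\lambda+\kappa'}$$
has no pole at $-\kappa'$. We have $\pm(A-Bg_1)=(E+\tau\hat d)\lambda/(\lambda+\kappa')$. Therefore the zeros of $A-Bg_1$ in $H_\upsilon$ are simple and form the set $\Lambda_\kappa\cup Z$. Moreover, $B/(A-Bg_1)<0$ at $-\upsilon$.

Let $\mathcal G$ be the class of functions
$$
\frac{\lambda\hat\gamma(\lambda)+\kappa'}{\lambda+\kappa'},\qquad\gamma\ge0,\quad\hat\gamma\in\mathcal W_\upsilon,\quad\hat\gamma(-\kappa')=1.
$$
Such a function is the Laplace transform of the minimum of two independent times. One is exponential of rate $\kappa'$, and the other has density $e^{\kappa't}\gamma(t)$.

The tuner $g$ belongs to $\mathcal G$, with $\gamma=\sum c_i(K_i-\kappa')e^{-K_it}$, and $g_1$ corresponds to $\gamma+d$. By Lemma 3.3 we can ensure that $\gamma+d\ge\gamma/2$. Choose a tuner $g'$ with $\#\Lambda_\upsilon$ rates, all much larger than $1/\varepsilon$ and the rates of $g$. Its kernel $\gamma'$ is at most a multiple of $\gamma$. For all small $\alpha_0>0$ we therefore have
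$$g_1=(1-\alpha_0)g_2+\alpha_0g',\qquad g_2\in\mathcal G .$$

Finite mixtures of Erlang densities with a common large rate $K$ approximate any probability density in $L^1(e^{(\upsilon-\kappa')t}dt)$. For a continuous density of compact support, give the Erlang law of order $j$ the mass of $((j-1)/K,j/K]$ and use Scheffé's lemma; the general case follows by density.

Hence $g_2$ is a uniform limit on $H_\upsilon$ of transfer functions $g_3$ of finite chains of traps. Each trap has rate $K+\kappa'>\upsilon$ and leads to the next trap or to the exit. Its exit rate is at least $\kappa'$. Such a chain is built by series and parallel combinations.

**Real eigenvalues.** For each real $x\in\Lambda_\upsilon\setminus\Lambda_\kappa$ and small $\eta>0$, define $K_x=-x+O(\eta)$ by
$$\frac{\eta}{x+K_x}=\frac{A(x)}{B(x)}-g_1(x)\ne0 .$$
Consider
$$g_4=(1-\alpha_0)g_3+\sum_x\frac{\eta}{\lambda+K_x}+\alpha g'.$$
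With $\alpha=\alpha_0$, the values of $g_4-A/B$ on $\Lambda_\upsilon$ tend to zero as $g_3\to g_2$ and $\eta\to0$. As in Lemma 3.1, small changes of $\alpha$ and of the weights of $g'$ make these values vanish exactly.

In particular $g_4(0)=1$. So $g_4=(1-\alpha)g_5+\alpha g'$, where $g_5$ is a parallel combination of the chain and the traps of rates $K_x$. Let $\mathcal S'$ be the feedback combination of $\mathcal S_3$ and $g_5$ with parameter $\alpha$. Up to a common factor without zeros in $H_\upsilon$,
$$
A'-B'g'=(A-Bg_4)\Pi,\qquad B'=\alpha B\Pi,\qquad\Pi=\prod_x\frac{\lambda+K_x}{\lambda+\upsilon+1}.
$$
The first function vanishes on $\Lambda_\upsilon$. It is uniformly close on $H_\upsilon$ to $(A-Bg_1)\prod_x\frac{\lambda-x}{\lambda+\upsilon+1}$, which has exactly these zeros, all simple, and equals $1$ at infinity. Rouché's theorem gives (T1). Condition (T2) holds because $-K_x\notin\Lambda$, and (T3) is inherited from $g_1$.

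**Time spent outside the body.** We can make $g_4(1)$ as close to $g(1)<1$ as we wish. Both $T'(1)$ and the values of $Y'(1)$ on the body are at most $\alpha/(1-g_4(1))$, so they are arbitrarily small.

First let the source equal $\nu$ at *all* nodes of the new loop. Regard everything outside the body as one circuit, leading from the right face to the left face. The solution on the body depends on this circuit only through its transfer function at $\lambda=1$, and the dependence is continuous in the supremum norm. That value is arbitrarily close to the original $g(1)$. So on the body the solution is arbitrarily close to $RV$.

At an outside node, the solution exceeds its supremum on the body by at most $\nu$ times the mean time to reach the body. This mean time is at most $4/\kappa$. Indeed, leaving one of the traps of $\mathcal S_3$ takes mean time at most $1/\kappa$. Leaving the part described by $g_4$, from any of its states, takes mean time at most $2/\kappa$. Any further trap or passage is entered with a probability that is arbitrarily small when $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are chosen small in this order.

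Finally, raising the source by one on $g'$ adds at most $[(1-T'(1))\min K_i']^{-1}$, which is arbitrarily small. This proves (3.4). ∎

### 3.5. Step 5: from a circuit to a drift

**Proposition 3.5.** *Let $(\mathcal S',g')$ and $V'$ be given by Proposition 3.4, and let $\Omega'\supset\overline\Omega$ be a larger concentric cube. Put $V'=\nu$ on $\Omega'\setminus\overline\Omega$. For every $\varepsilon>0$ there is a $\upsilon$-tuned pair $(\mathcal S'',g'')$ such that $\mathcal S''$ is a body on $\Omega'$ with the original $w,b$ on $\Omega$, the tuner $g''$ has the rates of $g'$, and*
$$\sup R''V'\le\sup R'V'+\varepsilon,\qquad\|h-Y'(1)\|_{L^2(\Omega)}<\varepsilon .$$
*Here $h$ solves $\mathcal L^\dagger h=h$ in $\Omega'$, with $h=1$ on $\partial\Omega'$.*

*Proof.* We temporarily allow a matrix $\Sigma$ in place of $w$ in $\mathfrak a$, and a density $m\ge0$ in place of $w$ in $\mathfrak m$. We make five successive replacements. Replacement (b) is exact. Each of the others involves small parameters, generically called $\eta$, which are fixed one at a time.

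**(a) Reverse edges.** Add the reverse of each edge, with weight $\eta$.

**(b) Layout.** Represent each node by a box, its *block*. Represent each edge by a box, its *channel*, whose two faces normal to $e_1$ lie in the relative interiors of faces of the two blocks. The cube $\Omega$ serves as the channel between its two nodes. The input and output blocks are slabs along the left and right faces of $\Omega'$. There are no other contacts between the boxes, or with $\partial\Omega'$.

Such a layout exists because the underlying undirected graph is series–parallel. For a series combination, divide the available box by a thin block normal to $e_1$. For a parallel combination, divide it by a hyperplane normal to $e_2$. The body is flanked by an edge on each side, so all cuts can avoid $\overline\Omega$. The union $U$ of the boxes is a Lipschitz domain.

Require functions to be constant on blocks, put $b=0$ there, and spread each mass uniformly over its block. On a channel of length $l$ and cross-section $S$, with node $i$ on the left and $j$ on the right, take $m=0$, a constant $w$, and $b=\beta e_1$. Solving $wu''+\beta u'=0$ shows that the channel contributes
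$$
\frac{Sw}{\int_0^le^{-\beta s/w}ds}\Big[(u_i-u_j)v_i+e^{-\beta l/w}(u_j-u_i)v_j\Big]
$$
to $\mathfrak a$. Suitable $w$ and $\beta$ give any positive pair $q_{ij},q_{ji}$. Eigenvalues, transfer functions and suprema of solutions are unchanged.

**(c) Finite contrast.** Drop the constraint on the blocks. Put $w=1/\eta$ on them, and put $w=\eta$, $b=0$, $m=0$ on $\Omega'\setminus U$. For small $\eta$ we have $m\le w$.

**(d) Smoothing.** Approximate $w,b,m$ boundedly almost everywhere by smooth coefficients, unchanged on $\Omega$, with $w$ bounded below. We can do this with
$$m=w(1-\chi^2),\qquad\chi\in C_c^\infty(\Omega'\setminus\overline\Omega),\quad 0\le\chi<1.$$

**(e) Stirring.** Additive noise requires the symmetric part of $\Sigma$ to be $mI$, whereas it is now $wI$. We supply the difference by shear flows. This is Taylor dispersion [15], which we justify with oscillating test functions [10].

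For $j=1,\dots,n$ in turn, choose $i\ne j$, lower $\Sigma_{jj}$ from $w$ to $m$, and add to $\mathfrak a$ the term
$$
\int s\sin(x_i/\eta)\,(\partial_ju\,\partial_iv-\partial_iu\,\partial_jv),\qquad s=\chi\sqrt{2w\Sigma_{ii}} .
$$
At the end, $\Sigma-mI$ is smooth, skew, and compactly supported in $\Omega'\setminus\overline\Omega$. Integration by parts turns it into a contribution to $b$. We have obtained a body with weight $m$.

**Convergence of the forms.** Consider any one of these approximations, and write $\mathfrak a,\mathfrak m$ for the preceding forms. Take $U=\Omega$ in (a), the union of boxes in (c), and $U=\Omega'$ in (d) and (e). Let $\|u\|_U$ be the norm of $L^2(U)\oplus\mathbb C^{\rm nodes}$, and put
$$\|u\|_\eta^2=\|u\|_U^2+\Re\int\Sigma_\eta\nabla u\cdot\nabla\bar u .$$
Uniformly in $\eta$,
$$
\Re\,\mathfrak a_\eta(u,\bar u)\ge c\|u\|_\eta^2-C\|u\|_U^2,\qquad|\mathfrak a_\eta(u,\bar u)|\le C\|u\|_\eta^2 .\tag{3.5}
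$$
By Rellich's theorem, a sequence with $\|u_\eta\|_\eta$ bounded has a subsequence converging in $\|\cdot\|_U$ to an element $u$ of the preceding form domain. We claim that for a dense set of $v$ there are $v_\eta\to v$ in $\|\cdot\|_U$ such that
$$
\mathfrak a_\eta(u_\eta,v_\eta)\to\mathfrak a(u,v),\qquad\mathfrak m_\eta(u_\eta,v_\eta)\to\mathfrak m(u,v).\tag{3.6}
$$
Moreover, $v_\eta\ge0$ for small $\eta$ if $\inf v>0$, and such $v$ are dense among the nonnegative functions.

In (a) and (d), take $v_\eta=v$. In (c), take a fixed $H^1$ extension of $v$, nonnegative if $v$ is. Its gradient vanishes on the blocks, and the integral outside $U$ is $O(\sqrt\eta)$. In (e), take $v$ smooth and
$$v_\eta=v-\eta\,(s/\Sigma_{ii})\cos(x_i/\eta)\,\partial_jv .$$
Up to $O(\eta)$, the oscillating terms that multiply $\partial_iu_\eta$ cancel. The term $(s^2/\Sigma_{ii})\sin^2(x_i/\eta)\,\partial_ju_\eta\,\partial_jv$ has mean coefficient $w-m$, which restores $\Sigma_{jj}$. Every remaining oscillating term has the form $F(x)p(x_i/\eta)\partial_lu_\eta$, where $l\ne i$, $F\in C_c^\infty(\Omega')$, and $p$ is periodic with mean zero. Its integral tends to zero after integration by parts in $x_l$. This proves (3.6).

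**Convergence of the spectrum.** Let $G_\eta\phi$ solve $(\mathfrak a_\eta+\mathfrak m_\eta)(u,v)=(\phi,v)_U$. These operators are uniformly bounded in $\|\cdot\|_U$. Otherwise, (3.5) and (3.6) would produce a nonzero element of the kernel of $\mathfrak a+\mathfrak m$.

The same argument shows that $G_\eta\phi_\eta\to G\phi$ strongly whenever $\phi_\eta\to\phi$ weakly. Hence $G_\eta\to G$ in norm. Since $G$ is compact and $m_\eta\to m$ boundedly almost everywhere, $G_\eta m_\eta\to Gm$ in norm as well. Eigenvalues in bounded sets therefore converge with multiplicity. Responses converge in $\|\cdot\|_U$, locally uniformly away from the eigenvalues.

It remains to treat large $\lambda$ in a half-plane $H_\sigma$. Suppose that eigenvalues escape to infinity there, or that $T_\eta$ is unbounded along a sequence tending to infinity. Then there are $\lambda_\eta\to\infty$ in $H_\sigma$ and $c_\eta\to0$ with
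$$(\mathfrak a_\eta+\lambda_\eta\mathfrak m_\eta)(u_\eta,v)=c_\eta v_{\rm out},\qquad\|u_\eta\|_U=1 .$$
Testing with $\bar u_\eta$ and using (3.5) shows first that $\|u_\eta\|_\eta$ is bounded, and then that $\mathfrak m_\eta(u_\eta,\bar u_\eta)\to0$. By Kato's inequality and (3.6), a limit $y$ of $|u_\eta|$ satisfies $\mathfrak a(y,v)\le0$ for all $v\ge0$. The maximum principle gives $y=0$, contradicting $\|y\|_U=1$.

Thus the approximations converge on every $H_\sigma$. The proof of Lemma 3.1 restores the tuning each time.

**The two estimates.** The argument for $G_\eta$ also applies to the loops. It applies as well to the problem with boundary value $1$ at the input, at the output and, from (c) onward, on $\partial\Omega'$. For this problem, the extensions in (c) are cut off near $\partial\Omega'$. In $\mathcal S'$ no edge enters the input or leaves the output, so the solution on $\Omega$ is $Y'(1)$. This gives the estimate for $h$.

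Now let $\Phi_\eta=R_\eta V'$, which converges to $\Phi$ in $\|\cdot\|_U$, and fix $M>\sup\Phi$. The node values of $\Phi_\eta$ are eventually below $M$. The measure $\omega(s)$ of $U\cap\{\Phi_\eta>s\}$ tends to zero at $s=M$. For $s\ge M$, testing with $v=(\Phi_\eta-s)_+$ gives
$$\|v\|_\eta^2\le C\|v\|_U^2+C\int_Uv .$$
Use the Sobolev inequality on $U$ with an exponent $p>2$. Since $\omega$ is small, the first term on the right can be absorbed, and
$$\omega(s')\le C(s'-s)^{-p}\omega(s)^{p-1}\qquad(s'>s\geq M).$$
Stampacchia's iteration [14, Lemma 4.1] yields $\omega(s)=0$ for some $s=M+o(1)$. For this $s$ we get $\|v\|_\eta=0$, so $\Phi_\eta\le M+o(1)$ everywhere. ∎

## 4. Convergence of the construction

### 4.1. The spectrum

*Proof of Theorem 2.1.* Choose increasing numbers $\kappa_k\ge2^k$, $k\ge2$, such that no point of $\Lambda$ has real part $-\kappa_k$.

**The first stage.** Take any body on a cube $\Omega_1\supset\mathcal R$ whose drift equals $\mathbf f_0$ on $\mathcal R$, for instance $w=1$ and $b=\mathbf f_0$. Apply Lemma 3.2 with $\sigma=\kappa_2+2$ in a ball outside $\mathcal R$, and call the result $\mathcal S_1$. Let $g_1$ be a single trap of rate greater than $\kappa_2+3$.

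For $\Re\lambda\ge0$ and $\lambda\ne0$ we have $|Tg_1|<1$. Also $T'(0)\le0$, so $(1-Tg_1)'(0)>0$. Thus the only eigenvalue of the loop in $H_0$ is a simple one at zero, and $T/(1-Tg_1)<0$ just to its left. The pair $(\mathcal S_1,g_1)$ is therefore $\kappa_1$-tuned for some small $\kappa_1\in(0,1)$.

**The induction.** Choose concentric cubes $\Omega_1\Subset\Omega_2\Subset\cdots$ that exhaust $\mathbb R^n$. Put $V=1$ on $\overline\Omega_1$, $V=k$ on $\overline\Omega_k\setminus\overline\Omega_{k-1}$, and $V=k+1$ at the nodes of the $k$th tuner.

Given $(\mathcal S_k,g_k)$, apply Propositions 3.4 and 3.5 with $\kappa=\kappa_k$, $\upsilon=\kappa_{k+1}$ and $\nu=k+1$. Take the new rates greater than $\kappa_{k+2}+3$. Then apply Lemma 3.2 in $\Omega_{k+1}\setminus\overline\Omega_k$ with $\sigma=\kappa_{k+2}+2$, and retune. This last perturbation is covered by the convergence argument for (d).

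We obtain $\kappa_k$-tuned pairs $(\mathcal S_k,g_k)$, in which each body extends the preceding one. The bodies define a smooth drift $\mathbf f$ on $\mathbb R^n$. Let $\zeta_k$ be the exit time of (2.1) from $\Omega_k$, and put $h_k(x)=\mathbb E_xe^{-\zeta_k}$. Taking the errors small enough, we have
$$
\int_{\Omega_1}h_k\to0,\qquad
\sup R_kV\le M:=\sup R_1V+\sum_{j\ge1}\frac{6(j+1)}{\kappa_j}<\infty .\tag{4.1}
$$

**Non-explosion.** The decreasing limit of the $h_k$ is a nonnegative solution of $\mathcal L^\dagger h=h$ that vanishes on $\Omega_1$. It is zero by the strong maximum principle. Hence (2.1) does not explode, and $h_k\to0$ locally uniformly by Dini's theorem.

**Convergence of resolvents.** Let $R=\int_0^\infty e^{-t}\mathcal K_t\,dt$, and let $|\phi|\le V$. In $\Omega_k$ the function $R_k\phi$ solves $(1-\mathcal L^\dagger)u=\phi$ and is bounded by $M$. Itô's formula gives, for $x\in\Omega_{k-1}$,
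$$
R_k\phi(x)=\mathbb E_x\int_0^{\zeta_{k-1}}e^{-t}\phi(\mathbf X(t))\,dt+\mathbb E_x\big[e^{-\zeta_{k-1}}R_k\phi(\mathbf X(\zeta_{k-1}))\big].
$$
Taking $\phi=V$ and letting $k\to\infty$ shows that $RV\le M$. The same identity then holds for $R$, and so
$$|R_k\phi-R\phi|\le2Mh_{k-1}\quad\text{on }\Omega_{k-1}.\tag{4.2}$$

Extend all these operators by zero to the disjoint union of $\mathbb R^n$ and the nodes of all the tuners. Use the norm $\sup|\phi|/V$. Where $V\ge j$, we have $|R_k\phi-R\phi|/V\le2M/j$. Where $V<j$, the difference tends to zero uniformly by (4.2). Therefore $R_k\to R$ in operator norm.

Each $R_k$ is compact, by Hölder estimates after reflection across the faces of $\Omega_k$. Its nonzero eigenvalues are the numbers $1/(1-\lambda)$, with $\lambda$ an eigenvalue of the $k$th loop. In any bounded region, and for large $k$, these $\lambda$ are exactly the points of $\Lambda\cup\{0\}$, and they are simple.

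It follows that $R$ is compact and that its nonzero eigenvalues are exactly $1/(1-\lambda)$, $\lambda\in\Lambda\cup\{0\}$, all simple. Its eigenfunctions are bounded because $RV\le M$.

**Compactness of the semigroup.** Let $\xi_j$ be the hitting time of $\overline\Omega_j$. From $RV\le M$ we get $j\,\mathbb E_x(1-e^{-\xi_j})\le M$. By the strong Markov property, for $l>j$,
$$
\sup_x\mathbb P_x(\mathbf X(t)\notin\Omega_l)\le\frac{M}{j(1-e^{-t})}+e^t\sup_{\overline\Omega_j}h_l .
$$
So the left side tends to zero as $l\to\infty$, and $\mathcal K_{2t}$ is the norm limit of $\mathcal K_t\mathbf 1_{\Omega_l}\mathcal K_t$. These operators are compact by interior parabolic estimates. The system is therefore confined.

Finally, the generalized eigenspaces of $R$ and of $\mathcal K_t$ for nonzero eigenvalues are finite-dimensional, invariant under the semigroup, and consist of continuous functions. On them, $\mathcal K_t=e^{t\mathcal L^\dagger}$ and $R=(1-\mathcal L^\dagger)^{-1}$. This identifies the spectrum and the multiplicities. ∎

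### 4.2. The eigenfunctions

*Proof of Theorem 2.2.* Take a slightly larger box $\mathcal R'$, near which the $\psi_j$ are still solutions. We will keep $\mathbf f=\mathbf f_0$ on $\mathcal R'$. By interior estimates, it suffices to approximate in $L^2(\mathcal R')$. We may assume that $\psi_j\neq0$ there. We first build a body whose responses approximate the $\psi_j$, and then show that the induction preserves their shapes.

**Boundary data.** Take a cube $\Omega_0\supset\mathcal R'$, with $w=1$ and $b=\mathbf f_0$, and let $\Gamma$ be its right face. On functions that are constant on the left face, consider
$$\mathfrak a_*(u,v)=\int_{\Omega_0}\big(\nabla u\cdot\nabla v-(b\cdot\nabla u)v\big)+\int_\Gamma uv .$$
After a small change of $b$ away from $\mathcal R'$, no $\lambda_j$ is an eigenvalue. Otherwise (3.1), with $\dot\lambda=0$ and $y$ a left eigenvector, would give the same contradiction as in Lemma 3.2.

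For $a\in C(\overline\Gamma)$, let $u_a$ solve $(\mathfrak a_*+\lambda_j\mathfrak m)(u_a,v)=\int_\Gamma av$. The usual Runge argument shows that these solutions approximate $\psi_j$ in $L^2(\mathcal R')$. Indeed, suppose that $\phi\in L^2(\mathcal R')$ annihilates all of them, and let $y$ solve the adjoint problem with source $\phi$. Then $y=0$ on $\Gamma$, and the boundary condition makes its normal derivative vanish there too. By unique continuation, $y=0$ on the connected set $\Omega_0\setminus\mathcal R'$. With a cutoff $\chi$ equal to one near $\mathcal R'$, we obtain
$$\int\phi\psi_j=(\mathfrak a_*+\lambda_j\mathfrak m)(\chi\psi_j,y)=0 .$$
Fix boundary data $a_j$ that give good approximations.

**Delays that produce these data.** A parallel combination of chains of traps can take any prescribed values at $\lambda_1,\dots,\lambda_r$. To see this, take $K$ so large that the non-real numbers $z_j=K/(\lambda_j+K)$ have modulus greater than one. We need the convex hull of $\{(z_1^k,\dots,z_r^k):k\ge0\}$ to be $\mathbb C^r$.

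If it were not, we would have $\Re\sum c_jz_j^k\le C$ for all $k$ and some $c\ne0$. The series $\sum_k(C-\Re\sum_j c_jz_j^k)s^k$ would have nonnegative coefficients and radius of convergence less than one, but no singularity in $(0,1)$. This contradicts Pringsheim's theorem.

Divide $\Gamma$ into cubes of side $\eta$ with centers $x_i$. Make the concentric cube of side $\eta/2$ a massless node, by requiring functions to be constant on it. Give this node an edge of weight $\eta^{n-1}$ into a circuit with transfer values $a_j(x_i)$ at $\lambda_j$. Connect all the outputs to a common output, and add an input with an edge to the left face.

In the equation for the response at $\lambda_j$, the boundary term is now $\sum_i\eta^{n-1}(u_i-a_j(x_i))v_i$. By compactness of the trace, it converges to $\int_\Gamma(u-a_j)v$ along weakly convergent sequences in $H^1$. A smooth test function can be made constant on the small cubes by a correction with bounded gradient, supported in a layer of width $O(\eta)$. So the convergence argument of Step 5 applies, and the responses converge to $u_{a_j}$.

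Fix a small $\eta$. Replacements (a)–(e) apply to this circuit too: attach a block to each small cube, and lay out its delay circuit in a separate tube parallel to $e_1$. We obtain a body whose responses $Y(\lambda_j)$ are close to $\psi_j$ in $L^2(\mathcal R')$. Use it as the first stage in §4.1.

**Persistence.** Form $A$ using a half-plane whose interior contains all the $\lambda_j$. We follow the line in $L^2(\mathcal R')$ spanned by $(AY)(\lambda_j)$.

The parallel and upstream series combinations of Step 4 leave $Y$ unchanged on the body and add only real eigenvalues. The feedback multiplies $Y$ by $\alpha/(1-(1-\alpha)T_3g_5)$. It multiplies $A$ by this denominator and by a factor with only real zeros. Hence Step 4 does not change the line.

Step 5 and Lemma 3.2 change $(AY)(\lambda_j)$ arbitrarily little, by convergence of responses and Cauchy's formula. We choose these errors so that the total change in the line is small.

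For large $k$ we have $A=Bg_k$ at $\lambda_j$. Then $(AY)(\lambda_j)$ is the restriction to the body of an eigenfunction of the $k$th loop. Since $R_k\to R$ in norm, suitable multiples of these eigenfunctions converge to $Q^*_{\lambda_j}$. By unique continuation, this limit is not identically zero on $\mathcal R'$. Its line is therefore close to that of $\psi_j$. ∎

## 5. Examples

### 5.1. A Stuart–Landau oscillator without harmonics

Let $\mathbf f_0$ be the planar Stuart–Landau drift of [9],
$$\mathbf f_0=\big(-4x(x^2+y^2-1)+2y,\ -4y(x^2+y^2-1)-2x\big),$$
with noise $\sqrt{2D}\,d\mathbf W$ and $D=0.09473$. The leading eigenvalue reported there is $-0.1+2i$. Take $\Lambda=\{-0.1\pm2i\}$.

Theorem 2.1 gives a confined system that coincides with this oscillator on any chosen box and has exactly three eigenvalues. It is robustly oscillatory with quality factor $20$, and it has biorthonormal eigenfunctions and a unique stationary density. It has no harmonics.

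For any given $t_*$, the expansion (2.2) fails at every $t\in(0,t_*]$ if the box is large enough. Indeed, the original semigroup is a self-adjoint semigroup composed with a rotation, so it is injective. There are thus four bounded functions and four points with $\det[\mathcal K_{t_*}u_i(x_j)]\ne0$. This persists after the modification, because paths from the $x_j$ leave a large box before time $t_*$ with small probability. But (2.2) at any $t\le t_*$ would force $\mathcal K_{t_*}$ to have rank at most three.

The phase can be changed as well. For each integer $k$, separation of variables gives a smooth nonzero solution $u_k(r)e^{ik\theta}$ of the original differential equation with $\lambda=-0.1+2i$. Choose a circle near the limit cycle on which $u_k\ne0$, and a box containing it. By Theorem 2.2, the stochastic asymptotic phase can be made to wind exactly $k$ times along that circle.

### 5.2. A diffusion with no decaying modes

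Take $\Lambda=\emptyset$. The operator $u\mapsto\mathcal K_tu-\int uP_0$ then has spectral radius zero. Consequently, for every $\kappa>0$,
$$\sup_x\|\rho(\cdot,t\,|\,x,0)-P_0\|_{L^1}\le C_\kappa e^{-\kappa t}.$$
This autonomous elliptic diffusion converges to equilibrium faster than every exponential. Its drift on the box is arbitrary, and may for example contain a deep double well.

### 5.3. The Lorenz system with additive noise

The noisy Lorenz system does not explode. Fix finitely many initial points, a number of trajectories, a time horizon and $\varepsilon>0$. There is a box in which all these trajectories remain with probability at least $1-\varepsilon$. Any modification outside this box changes the joint law of the data by at most $\varepsilon$ in total variation.

By Theorem 2.1, the modified system can have any admissible spectrum. It can be robustly oscillatory with any frequency and any large quality factor, or it can have no non-real eigenvalue at all. Thus, within the class of confined systems, finite trajectory data and the operator on a box cannot certify robust oscillation.

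## 6. Discussion

We have characterized the spectra of confined diffusions with additive noise in dimensions $n\ge2$. Knowledge of the drift on a box places no further restriction on the spectrum. Up to arbitrarily small errors, it restricts the $Q$-function on that box only through its differential equation.

These results do not contradict the computations of [9], which concern specific models. They show that a general justification of such computations must use quantitative information about the drift outside the box. The argument of §4.1 indicates one form that this information can take. There, a common bound on $R_kV$, for a weight $V$ tending to infinity, turned agreement on large boxes into norm convergence of resolvents.

Our construction gives no useful bound on the growth of $\mathbf f$. It would be interesting to know which spectra remain possible for polynomial drifts, and whether a confined polynomial system must have infinitely many eigenvalues. We have also prescribed only simple eigenvalues, and only finitely many eigenfunctions. Multiplicities, Jordan structure and infinite families of eigenfunctions are not treated here.
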